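# THE BEST ERROR, UP TO LOGARITHMS, OF THE RECURSIVE NORMAL-KERNEL ESTIMATOR AT EVERY PERIODIC DENSITY BOUNDED AWAY FROM ZERO AND INFINITY

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X_1,X_2,\dots$ be independent observations from a density $f$ on the $d$-dimensional torus. We assume that $f$ is bounded away from zero and infinity, but not that it is continuous. Let

$$f_n(x)=\frac1n\sum_{j=1}^n K_{h_j}(x-X_j),$$

where $K_h$ is the wrapped normal kernel and each $h_j$ may depend on the data but is never revised. Up to powers of $\log n$ and an additive $n^{-2}$, the smallest MISE that can be maintained from sample size $n$ to $4n$ is

$$\Phi_n(f)=\sum_\lambda\min\{\theta_\lambda^2,\ n^{-2}|\theta_\lambda|^{2/3}\ell_\lambda^{-4d/3}\}.$$

Here $\theta_\lambda$ are the wavelet coefficients of $f$ and $\ell_\lambda$ are their scales. This value is attained by a randomized rule that knows $f$. A data-driven rule attains it up to a constant multiple of the averaged error of any given pilot estimator. For piecewise smooth $f$, the optimal exponent is $1/d$ if $f$ jumps and $9/(3d+2)$ if only its first derivative jumps. Without knowledge of $f$, these exponents are attained after truncation at $1$.

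## Introduction:

The kernel estimator of Rosenblatt [1] and Parzen [2] changes all its summands when an observation is added. The recursive estimator of Wolverton and Wagner [3] does not:

$$f_n(x)=\frac1n\sum_{j=1}^nK_{h_j}(x-X_j)=\frac{n-1}{n}f_{n-1}(x)+\frac1nK_{h_n}(x-X_n).\tag{1}$$

We measure its accuracy by $MISE[f_n]=E\|f_n-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm.

Following van Eeden [4], El-Fahham [5] studied the variant of (1) due to Wegman and Davies [6] on the line, with deterministic bandwidths. After allowing for the normalization of that variant, he obtained the orders $n^{-4/5}$ for smooth $f$, $n^{-3/4}$ when $f'$ jumps, and $n^{-1/2}$ when $f$ jumps. This leaves open how much of the loss at a discontinuity is forced by the form (1), and how much comes from the choice of bandwidths.

For smooth $f$ and deterministic bandwidths, recursion costs only a constant factor [7], [8]. Comte and Marie [9] select among deterministic bandwidth sequences. Abramson [10] showed that bandwidths depending on $X_j$ can reduce the bias at smooth densities; see [11] for limitations and [12], [13] for higher orders. Devroye and Lugosi [14] showed that location-dependent bandwidths cannot be tuned uniformly well. These works do not identify the best error that (1) can have at a given density.

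We determine that error, up to logarithms, with no smoothness assumption. It follows a different law from both the best estimator of Abramson's type and the best estimator designed for a known $n$. In particular, recursion can cost a power of $n$ when $f'$ jumps.

Three ideas are borrowed. Steering an empirical measure on-line by small changes of probabilities comes from the thinning method of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [15]. Correcting the mixing density of a normal mixture by deconvolution is used in [16]. Expressing a risk coefficient by coefficient follows Donoho and Johnstone [17].

We work on $\mathbb T=(\mathbb R/\mathbb Z)^d$. The kernel $K_h$ is the periodized $N(0,h^2I)$ density, with Fourier coefficients $e^{-h^2|\xi|^2/2}$, $\xi\in2\pi\mathbb Z^d$. Our only condition on the density is

$$(A)\qquad 1/L\le f\le L .$$

A *recursive rule* chooses $h_j$ from $X_1,\dots,X_j$ and auxiliary random variables independent of the data. It does not know the final sample size. No restriction is placed on its storage.

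Let $\{1\}\cup\{\psi_\lambda\}$ be the periodized tensor-product Meyer basis of $L^2(\mathbb T)$, built from a Gevrey cut-off as in [18]. Each index has a scale $\ell_\lambda\in\{1,\frac12,\frac14,\dots\}$ and a centre $x_\lambda$ on the grid of mesh $\ell_\lambda$, with $2^d-1$ indices per centre. The spectrum of $\psi_\lambda$ lies in $c/\ell_\lambda\le|\xi|\le C/\ell_\lambda$, and

$$|\psi_\lambda(x)|\le C\ell_\lambda^{-d/2}\exp\big(-c\sqrt{|x-x_\lambda|/\ell_\lambda}\big).\tag{2}$$

Put $\theta_\lambda=\langle f,\psi_\lambda\rangle$ and $a_\lambda=|\theta_\lambda|\ell_\lambda^{-d/2}$. Then $a_\lambda\le C$, and

$$\Phi_n(f)=\sum_\lambda\min\{\theta_\lambda^2,\ n^{-2}a_\lambda^{2/3}\ell_\lambda^{-d}\}.\tag{3}$$

Throughout, $J=\log n$ and $n\ge n_0(d,L)$. Positive constants $c,C$ depend only on $d$, $L$ and the basis, except in the corollaries. We write $A\preceq B$ for $A\le CJ^CB$. A quantity is *negligible* if its modulus is at most $Ce^{-cJ^2}$. It remains negligible after multiplication by any fixed power of $n$.

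## Main results:

**Theorem 1.** *Let $f\le L$ be a density on $\mathbb T$. For every sequence of points $X_j\in\mathbb T$ and every sequence $h_j>0$,*

$$\Phi_n(f)\preceq\frac1n\sum_{t=n}^{4n}\|f_t-f\|^2+n^{-2}.$$

This inequality is deterministic. It therefore covers rules that know $f$, see future observations, or move the centres.

**Theorem 2.** *Let $\tilde f_m=\tilde f_m(X_1,\dots,X_m)$ be any $L^2$-valued estimators. There is a recursive rule, depending only on $d$, $L$ and these estimators, such that for every $f$ satisfying (A),*

$$MISE[f_n]^{1/2}\le\frac Cn\sum_{\substack{m=1,2,4,\dots\\ m<n}}m\,MISE[\tilde f_m]^{1/2}+CJ^C\big(\Phi_n(f)+n^{-2}\big)^{1/2}.$$

*In particular, the choice $\tilde f_m=f$ gives $MISE[f_n]\preceq\Phi_n(f)+n^{-2}$ for all $n\ge n_0$, which matches Theorem 1.*

**Theorem 3.** *Assume (A), and allow the bandwidths to depend on $f$ and $n$.*

*(a) Let $R_n$ be the infimum of $MISE[f_n]$ over bandwidths for which the pairs $(X_j,h_j)$ are i.i.d. Put $\Psi_n(f)=\sum_\lambda\min\{\theta_\lambda^2,a_\lambda/n\}$. Then $R_n\preceq\Psi_n(f)+1/n$ and $\Psi_n(f)\preceq R_n+1/n$.*

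*(b) Let $R_n'$ be the infimum over all bandwidths, and put $\Theta(\ell)=\sum_{\ell_\lambda<\ell}\theta_\lambda^2$. Then $R_n'\preceq\Theta(J^Cn^{-1/d})+n^{-2}$ and $\Theta(J^{-2}n^{-1/d})\preceq R_n'+n^{-2}$.*

Call $f$ *piecewise smooth* if $f=v_1+v_2\mathbf 1_{\{u>0\}}$, where $v_1,v_2,u\in C^\infty(\mathbb T)$ and $\nabla u\ne0$ on $\Gamma=\{u=0\}$. It has a *jump* if $v_2\not\equiv0$ on $\Gamma$. It has a *kink* if $v_2\equiv0$ but $\nabla v_2\not\equiv0$ on $\Gamma$.

**Corollary 1.** *Let $f$ be piecewise smooth and satisfy (A). Put $\alpha=1/d$ for a jump and $\alpha=9/(3d+2)$ for a kink, and let $\varepsilon>0$.*

*(i) $\Phi_n(f)\asymp n^{-\alpha}$. No single bandwidth sequence gives $MISE[f_n]=O(n^{-\alpha-\varepsilon})$.*

*(ii) One recursive rule, depending only on $d$ and $L$, gives $MISE[f_n]=O(n^{-\min(1,\alpha)+\varepsilon})$ for all such $f$ and $\varepsilon$.*

*(iii) For a kink and $d\ge3$, the optimal exponents in Theorem 3(a), for recursive rules, and in Theorem 3(b) are respectively*

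$$\frac3{d+1}<\frac9{3d+2}<\frac3d .$$

**Corollary 2.** *Let $\mathcal F$ be a set of densities satisfying (A), on which some estimator has MISE $O(n^{-\gamma})$ uniformly. Then so does (1) with a recursive rule, in each of the following cases:*

*(i) $d=1$, the total variations are bounded on $\mathcal F$, and $\gamma<1$;*

*(ii) $\mathcal F$ is bounded in the Sobolev space $H^s(\mathbb T)$, $s>0$, and $\gamma=2s/(2s+d)$.*

Thus on the circle, under (A), unknown jumps and kinks do not force the exponents $1/2$ and $3/4$. Both can be raised to $1$ by choosing bandwidths alone. We have not optimized the logarithms, and the rules are not proposed for practical use.

**Proof of Theorem 1:** Write $Z_j=K_{h_j}(\cdot-X_j)$, so that $\|Z_j\|^2\asymp1+h_j^{-d}$. Say that a kernel $Z=K_h(\cdot-x)$ *hits* $\lambda$ if $h\le J\ell_\lambda$ and $|x-x_\lambda|\le J^4\ell_\lambda$. A kernel hits $\preceq1$ indices at each scale.

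**Lemma 1.** *(i) $\sum_{\lambda\text{ not hit}}\langle Z,\psi_\lambda\rangle^2\le Ce^{-cJ^2}\|Z\|^2$.*

*(ii) There is $c_0\in(0,1]$ with the following property. If $N$ of the kernels $Z_1,\dots,Z_T$ have $h^{-d}\ge T/c_0$, then $\|\sum_{j\le T}Z_j-Tf\|^2\ge cTN$.*

*Proof.* (i) Indices with $\ell_\lambda<h/J$ involve only frequencies $|\xi|\ge cJ/h$. By Bessel's inequality they contribute at most $Ce^{-cJ^2}(1+h^{-d})$. For every other index that is not hit, $y=|x-x_\lambda|/\ell_\lambda>J^4$. By (2) and the normal tail bound, $|\langle Z,\psi_\lambda\rangle|\le C\ell_\lambda^{-d/2}e^{-c\sqrt y}$. Sum the squares over the centres and over $\ell_\lambda\ge h/J$.

(ii) For nonnegative $y_j$ and $b$ we have $(\sum y_j-b)_+^2\ge\sum(y_j-b)_+^2$. Hence the left side is at least $\sum_j\|(Z_j-LT)_+\|^2$. For $h\le1$, a kernel exceeds $ch^{-d}$ on a ball of radius $h/2$. If $c_0$ is small, each of the $N$ kernels therefore contributes at least $ch^{-d}\ge cT$. ∎

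Put $D_t=t(f_t-f)$ and $S=\sum_{t=n}^{4n}\|D_t\|^2$. For an integer $1\le T\le n$, let $N(T)$ count the $j\in(2n,3n]$ with $h_j^{-d}\ge T/c_0$. Apply Lemma 1(ii) to $D_{t+T}-D_t$ and sum over $n\le t\le3n$. Each such $j$ occurs $T$ times, so

$$N(T)\le CS/T^2.\tag{4}$$

Let $H_\lambda$ be the number of $j\in(2n,3n]$ for which $Z_j$ hits $\lambda$. For $2n<t\le3n$ put

$$e_\lambda(t)=\langle D_{2n},\psi_\lambda\rangle+\sum_{\substack{2n<j\le t\\ Z_j\text{ hits }\lambda}}\langle Z_j,\psi_\lambda\rangle-(t-2n)\theta_\lambda,\qquad Q_\lambda=\sum_te_\lambda(t)^2 .$$

Since $\|Z_j\|\le\|D_j\|+\|D_{j-1}\|+\|f\|$, Lemma 1(i) gives $\sum_\lambda Q_\lambda\le C(S+1)$.

The $n$ times split into at most $H_\lambda+1$ runs on which $e_\lambda$ is affine with slope $-\theta_\lambda$. A run of length $m$ contributes at least $\theta_\lambda^2(m^3-m)/12$. By convexity,

$$Q_\lambda\ge\frac{\theta_\lambda^2}{12}\Big(\frac{n^3}{(H_\lambda+1)^2}-n\Big).\tag{5}$$

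So the indices with $H_\lambda=0$ contribute at most $C(S+1)/n^3$ to (3). Divide the other indices according to $T(\ell)=\lfloor c_0(J\ell)^{-d}\rfloor$, where $\ell=\ell_\lambda$. A kernel that hits such an index has $h^{-d}\ge T(\ell)/c_0$.

a) If $T(\ell)=0$, there are $\preceq1$ indices in all, and each contributes $\preceq n^{-2}$.

b) If $T(\ell)>n$, then $\theta_\lambda^2\le C\ell^d$, and the sum of $\ell^d$ over these scales is at most $C/n$. By (4), the contribution is $\preceq N(n)/n\preceq S/n^3$.

c) There are $O(J)$ scales with $1\le T(\ell)\le n$. Over them, (4) gives $\sum_\lambda\ell_\lambda^{-2d}H_\lambda\preceq S$. If $H_\lambda+1\le n/2$, then (5) gives

$$n|\theta_\lambda|^{2/3}\ell^{-4d/3}=\Big(\frac{\theta_\lambda^2n^3}{H_\lambda^2}\Big)^{1/3}\big(\ell^{-2d}H_\lambda\big)^{2/3}\le C\big(Q_\lambda+\ell^{-2d}H_\lambda\big).$$

Otherwise the left side is at most $C\ell^{-2d}H_\lambda$ directly. The contribution is thus $\preceq(S+1)/n^3$.

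Altogether $\Phi_n(f)\preceq S/n^3+n^{-2}$, which proves Theorem 1. ∎

**Proof of Theorem 2:** The preceding proof suggests the construction. A small coefficient should be supplied in rare bursts of narrow kernels, and the sampling noise of each burst must then be erased. We erase it with slightly wider kernels, erase their noise with wider ones still, and continue until the kernels are essentially constant.

Fix an even Gevrey function $\zeta$ of order 2, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$.

**Lemma 2.** *Let $\Omega>0$ and $0\le u\le2/\Omega^2$. The multiplier $e^{u|\xi|^2/2}\zeta(\xi/\Omega)$ acts by convolution with the periodization of a function bounded by $C\Omega^de^{-c\sqrt{\Omega|x|}}$. For $(e^{u|\xi|^2/2}-1)\zeta(\xi/\Omega)$ the bound has the extra factor $u\Omega^2$. There is also a probability density $m_\Omega$ with the first bound and with spectrum in $|\xi|\le\Omega$.*

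*Proof.* Rescale to $\Omega=1$. The first symbol, and the second divided by $u$, have fixed compact support. Their derivatives of order $k$ are bounded by $C^{k+1}(k!)^2$. Integrating by parts $k\approx c\sqrt{|x|}$ times gives the decay. For $m_\Omega$, normalize and dilate the square of the inverse Fourier transform of $\zeta$. ∎

These kernels have negligible mass beyond distance $J^4/\Omega$.

For the moment fix $n$, a density $g$ satisfying (A), and a dyadic $\ell_*\in[n^{-1/d},1]$. Define *levels* $i=0,1,\dots$ by

$$\Omega_i=e^{i/J^2},\quad\sigma_i=J/\Omega_i,\quad G_i=K_{\sigma_i}-1,\quad r_i=J^6/\Omega_i,\quad T_i=\lceil J^{11}\Omega_i^d\rceil .$$

Let $k(\ell)$ be the first $i$ with $\Omega_i\ge J^4/\ell$, and let $I=k(\ell_*)\le CJ^3$. Put $\eta=J^{-4}$ and $\kappa=1/(4L)$.

Let $U_i$ be the operator with multiplier $e^{(\sigma_i^2-\sigma_{i+1}^2)|\xi|^2/2}\zeta(\xi/\Omega_i)$. Lemma 2 applies because $\sigma_i^2-\sigma_{i+1}^2\le2/\Omega_i^2$. From the Fourier coefficients,

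$$G_0,\quad G_1,\quad U_iG_i-G_{i+1}\ \text{ are negligible},\qquad\|G_i\|^2\le C\Omega_i^d.\tag{6}$$

A *plan* consists of functions $\pi_{i,t}$ and sets $A_i\subset\mathbb T\times\{1,\dots,n\}$, for $1\le i\le I$ and $1\le t\le n$. They may be random but are independent of the data, and they satisfy

$$-\eta\le\pi_{i,t}\le C,\qquad\sum_i\pi_{i,t}\le g-\kappa,\qquad\pi_{i,t}(x)\text{ is negligible for }(x,t)\notin A_i.\tag{7}$$

Put $B_{I+1}=\emptyset$. Going down in $i$, define

$$B_i[r]=\{(x,t):\ |x-y|\le r\text{ and }0\le t-s\le T_i\text{ for some }(y,s)\in A_i\cup B_{i+1}\}$$

and $B_i=B_i[3r_i]$. Write $|B_i(t)|$ for the volume of the section at time $t$.

**Lemma 3.** *Given a plan, the bandwidths can be chosen on arrival, using $g$ but not $f$, so that for all $f$ satisfying (A) and all $t\le n$,*

$$\Big(E\Big\|\sum_{s\le t}\Big(Z_s-1-\sum_iG_i*\pi_{i,s}\Big)\Big\|^2\Big)^{1/2}\le Ct\|f-g\|+CJ^C(1+\mathcal N_t)^{1/2},$$

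*where $\mathcal N_t=\sum_i\Omega_i^d\sum_{t-T_i<s\le t}E|B_i(s)|$.*

*Proof.* Condition on the plan. We first construct a reserve of probability at each level whose total effect is negligible.

Let $\rho_{i,t}$ be $4\eta(I+1-i)$ times the convolution of $m_{\Omega_i/J^2}$ with the indicator of the section of $B_i[2r_i]$ at time $t$. Put $\rho_{I+1,t}=0$ and

$$b_{i,t}=\rho_{i,t}-U_i\rho_{i+1,t}.$$

We have $0\le\rho_{i,t}\le C/J$. Lemma 2, applied with $\Omega=\Omega_{i+1}/J^2$, gives $\|(U_i-1)\rho_{i+1,t}\|_\infty\le CJ^{-5}$. Consequently:

- $b_{i,t}\ge3\eta$ on $B_i[r_i]$;
- elsewhere $U_i\rho_{i+1,t}$ is negligible, so the negative part of $b_{i,t}$ is negligible;
- $b_{i,t}$ is negligible outside $B_i$, and $\sum_ib_{i,t}\le C/J$.

By (6), the sum $\sum_iG_i*b_{i,t}$ telescopes to a negligible function.

Now define successively in $t$

$$c_{i,t}=\operatorname{clip}\Big(\frac1{T_i}\sum_{s=t-T_i}^{t-1}U_i\nu_{i+1,s}\Big),\qquad q_{i,t}=(\pi_{i,t}+b_{i,t}-c_{i,t})_+\mathbf 1_{B_i(t)},$$

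where clip is pointwise truncation to $[-\eta,\eta]$. Give $X_t$ the bandwidth $\sigma_i$ with probability $q_{i,t}(X_t)/g(X_t)$, and the bandwidth $\sigma_0$ with the remaining probability. Then record the signed measure

$$\nu_{i,t}=\delta_{X_t}\mathbf 1_{\{h_t=\sigma_i\}}-q_{i,t}.$$

We take $\nu_{i,t}=0$ if $t\le0$ or $i=I+1$. The probabilities are legitimate, since $\sum_iq_{i,t}\le g-\kappa+C/J\le g$.

On $B_i[r_i]$ the function $\pi_{i,t}+b_{i,t}-c_{i,t}$ is positive. Off that set $\pi_{i,t}$ is negligible, and so is $c_{i,t}$, because $\nu_{i+1,s}$ is supported in $B_{i+1}(s)$. Thus $q_{i,t}$ differs negligibly from $\pi_{i,t}+b_{i,t}-c_{i,t}$. Up to a negligible function, the sum in the lemma equals

$$\sum_iG_i*\sum_{s\le t}(\nu_{i,s}-c_{i,s}).\tag{8}$$

Write $\nu_{i,s}=M_{i,s}+w_{i,s}$, where $w_{i,s}=q_{i,s}(f-g)/g$. The $M_{i,s}$ are martingale differences in $s$, and $\sum_i|w_{i,s}|\le|f-g|$. Let a bar denote the moving average in the definition of $c_{i,s}$. Then

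$$|c_{i,s}-U_i\bar M_{i+1,s}|\le|U_i\bar w_{i+1,s}|+\big(|U_i\bar M_{i+1,s}|-\eta\big)_+.\tag{9}$$

At a fixed $x$, the differences $U_iM_{i+1,s}(x)$ have modulus and conditional variance at most $C\Omega_i^d$. Bernstein's inequality for martingales gives

$$P\big(|U_i\bar M_{i+1,s}(x)|>\eta\big)\le2\exp(-cT_i\eta^2/\Omega_i^d)\le2e^{-cJ^3}.$$

Hence the last term of (9) is negligible in mean square.

Let $|U_i|$ denote convolution with the modulus of the kernel of $U_i$. Both $|U_i|$ and convolution with $K_{\sigma_i}$ are dominated by a constant multiple of the Hardy–Littlewood maximal operator, which is bounded on $L^2$. By duality, for nonnegative functions $y_i$,

$$\Big\|\sum_iK_{\sigma_i}*y_i\Big\|+\Big\|\sum_iK_{\sigma_i}*|U_i|y_i\Big\|\le C\Big\|\sum_iy_i\Big\|.$$

Replacing $K_{\sigma_i}$ by $G_i$ only subtracts the mean. So all the terms arising from $w$ in (8) and (9) have total norm at most $Ct\|f-g\|$.

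By (6), what remains of (8) is, up to a negligible function,

$$\sum_{i<I}G_{i+1}*\sum_{s\le t}(M_{i+1,s}-\bar M_{i+1,s})=\sum_{i<I}\ \sum_{t-T_i<s\le t}\Big(1-\frac{t-s}{T_i}\Big)G_{i+1}*M_{i+1,s}.$$

For fixed $i$ the summands are orthogonal in mean square, and $E\|G_i*M_{i,s}\|^2\le C\Omega_i^d|B_i(s)|$. The Cauchy–Schwarz inequality over the $I$ levels, followed by averaging over the plan, finishes the proof. ∎

We next construct a plan. From here through (12), $\theta_\lambda$ and $a_\lambda$ refer to $g$. Call an index with $\ell_\lambda\ge\ell_*$ *large* if $a_\lambda>J^{-5}$, and *small* otherwise. Write $g=g^\sharp+g^\flat+g^\infty$, where

$$g^\sharp=1+\sum_{\text{large}}\theta_\lambda\psi_\lambda,\qquad g^\flat=\sum_{\text{small}}\theta_\lambda\psi_\lambda,\qquad g^\infty=\sum_{\ell_\lambda<\ell_*}\theta_\lambda\psi_\lambda .$$

By (2), $\|g^\flat\|_\infty\le CJ^{-4}$ and $\|g^\sharp\|_\infty+\|g^\infty\|_\infty\le CJ$.

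For small $\lambda$, let $\omega_{\lambda,t}\ge0$ be weights independent of the data, with $\omega_{\lambda,t}a_\lambda\le J^{-5}$. An index is *active* at time $t$ if it is large, or if it is small and $\omega_{\lambda,t}\ne0$.

**Lemma 4.** *There is a plan for which*

$$1+\sum_iG_i*\pi_{i,t}=g^\sharp+\sum_{\text{small}}\omega_{\lambda,t}\theta_\lambda\psi_\lambda+R,\qquad\|R\|\preceq\|g^\infty\|+n^{-1}.\tag{10}$$

*Here $R$ does not depend on $t$ or on the weights. Put $\tau_\lambda=\sum_{i\le k(\ell_\lambda)}T_i\preceq\ell_\lambda^{-d}$. Then*

$$\Omega_i^d|B_i(t)|\preceq\#\{\lambda:\ k(\ell_\lambda)\ge i,\ \lambda\text{ is active at some time in }[t-\tau_\lambda,t]\}.\tag{11}$$

*The conditions (7) remain valid if the $\pi_{i,t}$ are multiplied by a common factor in $[0,1+2/J]$.*

*Proof.* For dyadic $\ell\in[\ell_*,1]$, let $\Lambda_\ell$ be the set of centres of large indices of scale at most $\ell$. Let $\chi_\ell$ be the convolution of $m_{1/\ell}$ with the indicator of the $4J^4\ell$-neighbourhood of $\Lambda_\ell$. Put $\chi_{\ell_*/2}=0$ and $\varphi_\ell=\chi_\ell-\chi_{\ell/2}$.

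Up to negligible errors, $\chi_\ell$ is $1$ within distance $3J^4\ell$ of $\Lambda_\ell$ and $0$ beyond distance $5J^4\ell$. Hence the negative part of $\varphi_\ell$ is negligible. So is $\varphi_\ell\psi_\lambda$ for every large $\lambda$ with $\ell_\lambda<\ell$. Therefore $\varphi_\ell(g^\sharp-2\kappa)$ differs negligibly from

$$F_\ell=\varphi_\ell\Big(1-2\kappa+\sum_{\text{large},\ \ell_\lambda\ge\ell}\theta_\lambda\psi_\lambda\Big).$$

Put $W_{\ell,t}=\sum_{\text{small},\ \ell_\lambda=\ell}\omega_{\lambda,t}\theta_\lambda\psi_\lambda$. Both $F_\ell$ and $W_{\ell,t}$ have spectrum in $|\xi|\le C_1/\ell$, for a constant $C_1\ge1$. Their sup norms are at most $CJ$ and $CJ^{-5}$ respectively.

Let $V_\ell$ have multiplier $e^{\sigma_{k(\ell)}^2|\xi|^2/2}\zeta(\ell\xi/C_1)$. On these functions it inverts convolution with $K_{\sigma_{k(\ell)}}$ exactly. Define

$$\pi_{k(\ell),t}=V_\ell(F_\ell+W_{\ell,t})+\varphi_\ell g^\infty,$$

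and put $\pi_{i,t}=0$ at all other levels. Since $\sigma_{k(\ell)}\le J^{-3}\ell$, Lemma 2 gives

$$\pi_{k(\ell),t}=\varphi_\ell(g-g^\flat-2\kappa)+O(J^{-5}).$$

Now $\sum_\ell\varphi_\ell=\chi_1$. This equals $1$ if some index is large. Otherwise it equals $0$, and then $g^\sharp=1$. In both cases

$$-CJ^{-5}\le\pi_{i,t}\le C,\qquad\sum_i\pi_{i,t}\le g-2\kappa+CJ^{-4}.$$

This gives the inequalities in (7) with the stated margin. It also gives (10), where $R$ differs negligibly from $\sum_\ell G_{k(\ell)}*(\varphi_\ell g^\infty)$.

Let $A_{k(\ell)}(t)$ be the union of the balls of radius $6J^4\ell$ about the centres of indices that are active at time $t$ and have scale at most $\ell$. Let $A_i$ be empty at other levels. The last condition of (7) holds by (2) and Lemma 2.

Unwinding the definition of $B_i$, every point of $B_i(t)$ lies within distance $\preceq1/\Omega_i$ of the centre of an index counted in (11). This proves (11). ∎

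We now choose the bursts. Let $\ell_*$ be the least dyadic number not below $n^{-1/d}$. If $\lambda$ is small and $n^2\theta_\lambda^2\le a_\lambda^{2/3}\ell_\lambda^{-d}$, put $\omega_{\lambda,t}=0$.

For every other small index let $p_\lambda=\lfloor(J^{-5}/a_\lambda)^{2/3}\rfloor\ge1$. Let $\omega_{\lambda,t}$ have period $p_\lambda\ell_\lambda^{-d}$ and a uniformly random phase. In each period it equals $p_\lambda$ at $\ell_\lambda^{-d}$ consecutive times and is zero otherwise. Then $\omega_{\lambda,t}a_\lambda\le J^{-5}$, and

$$\theta_\lambda^2\Big|\sum_{s\le t}(\omega_{\lambda,s}-1)\Big|^2\le\theta_\lambda^2p_\lambda^2\ell_\lambda^{-2d}\le a_\lambda^{2/3}\ell_\lambda^{-d}.$$

Such an index is active somewhere in a given interval of length $\tau_\lambda$ with probability $\preceq1/p_\lambda\preceq a_\lambda^{2/3}$. By (11), it contributes $\preceq a_\lambda^{2/3}\ell_\lambda^{-d}$ to $\mathcal N_t$.

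A large index contributes $\preceq\ell_\lambda^{-d}$. Since $a_\lambda>J^{-5}$ and $n\ell_\lambda^d\ge1$, this is $\preceq\min\{n^2\theta_\lambda^2,a_\lambda^{2/3}\ell_\lambda^{-d}\}$. Finally $\|g^\infty\|^2\le C\Phi_n(g)$, because $n\ell_\lambda^d<1$ for its indices.

Lemmas 3 and 4 therefore give, for all $t\le n$ and a fixed constant $C_2$,

$$\Big(E\Big\|\sum_{s\le t}(Z_s-f)\Big\|^2\Big)^{1/2}\le Cn\|f-g\|+CJ^{C_2}\big(n\Phi_n(g)^{1/2}+1\big).\tag{12}$$

It remains to remove the knowledge of $n$ and to choose $g$. For $m=1,2,4,\dots$, apply the construction with $m$ in place of $n$ to $X_{m+1},\dots,X_{2m}$. Use bandwidth $1$ for $X_1$ and for the blocks with $m<n_0$.

Fix a countable $L^2$-dense subset of the densities satisfying (A). In block $m$, take for $g$ its first member $g_m$ that minimizes

$$\|g-\tilde f_m\|+(\log m)^{C_2}\Phi_m(g)^{1/2}$$

to within $1/m$. Comparing terms in (3) gives $\Phi_m(g)\le4\Phi_m(f)+4\|f-g\|^2$. Hence the infimum is at most $\|f-\tilde f_m\|+2(\log m)^{C_2}\Phi_m(f)^{1/2}$.

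Apply (12) conditionally on $X_1,\dots,X_m$. The sum of $Z_j-f$ over any initial part of block $m$ then has root mean square norm at most

$$Cm\,MISE[\tilde f_m]^{1/2}+C(\log m)^{C_2}\big(m\Phi_m(f)^{1/2}+1\big).$$

Sum over the blocks with $m<n$, and use $m^2\Phi_m(f)\le n^2\Phi_n(f)$. This proves Theorem 2. ∎

**Proof of Theorem 3:** (a) For the upper bound take $g=f$ and the same $\ell_*$. For small indices with $\theta_\lambda^2>a_\lambda/n$, let $\omega_{\lambda,t}$ equal $J^{-5}/a_\lambda$ with probability $J^5a_\lambda$ and zero otherwise, independently over $\lambda$ and $t$. Put the other weights equal to zero.

Use the rule of Lemma 3 with $c_{i,t}=0$, and with $T_i$ replaced by $0$ in the definition of $B_i$. The pairs $(X_t,h_t)$ are then i.i.d. Since $\|g^\infty\|^2\le C\Psi_n(f)$, the squared bias is $\preceq\Psi_n(f)+n^{-2}$ by (10). By (6) and (11),

$$E\|Z_1-1\|^2\preceq1+\sum_\lambda P(\lambda\text{ is active})\preceq1+n\Psi_n(f).$$

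This proves the upper bound.

For the lower bound let $\epsilon^2=MISE[f_n]<\infty$. The bias–variance decomposition gives $E\|Z_1\|^2\le C(n\epsilon^2+1)$. Put

$$\delta_\lambda=\theta_\lambda-E\big[\langle Z_1,\psi_\lambda\rangle\mathbf 1_{\{Z_1\text{ hits }\lambda\}}\big].$$

By Lemma 1(i), $\sum\delta_\lambda^2\le C(\epsilon^2+1/n)$. For each $\lambda$, either $\theta_\lambda^2\le4\delta_\lambda^2$, or (2) gives $a_\lambda\le C\ell_\lambda^{-d}P(Z_1\text{ hits }\lambda)$. Also $\sum_{\lambda\text{ hit}}\ell_\lambda^{-d}\preceq\|Z_1\|^2$. Summing yields $\Psi_n(f)\preceq\epsilon^2+1/n$.

(b) Take $g=f$ and all weights equal to $1$. Since $\sum_{i\le I}T_i\preceq\ell_*^{-d}$, we can choose $\ell_*\le J^Cn^{-1/d}$ with $2\sum_{i\le I}T_i\le n/J$. Put $n'=n-\lceil n/J\rceil$. Multiply the plan by $n/n'$ up to time $n'$, and make the plan and the sets $A_i$ vanish afterwards. Then $\mathcal N_n=0$. Lemma 3 and (10) give $MISE[f_n]\preceq\|g^\infty\|^2+n^{-2}$.

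Conversely, consider the indices with $\ell_\lambda<J^{-2}n^{-1/d}$. By Lemma 1(ii) with $T=n$, at most $Cn\|f_n-f\|^2$ kernels hit any of them. As in case b) of Theorem 1, the hit indices have $\sum\theta_\lambda^2\preceq\|f_n-f\|^2$. By Lemma 1(i) and $\|Z_j\|\le n\|f_n\|$, the others have $\sum\theta_\lambda^2\le C(\|f_n-f\|^2+n^{-2})$. ∎

**Proof of the corollaries:** Let $k=0$ for a jump and $k=1$ for a kink. Subtract from $f$ the smooth function that agrees with it on the side of $\Gamma$ containing $x_\lambda$. By (2), for every $M$,

$$a_\lambda\le C_M\big\{\ell_\lambda^k(1+\operatorname{dist}(x_\lambda,\Gamma)/\ell_\lambda)^{-M}+\ell_\lambda^M\big\}.$$

Hence $a_\lambda\le C\ell_\lambda^k$, and for each $p>0$,

$$\sum_{\ell_\lambda=\ell}a_\lambda^p\le C_p\ell^{kp+1-d}.\tag{13}$$

In particular $\sum_{\ell_\lambda=\ell}\theta_\lambda^2\le C\ell^{2k+1}$.

Choose a direction normal to $\Gamma$ at a point where the jump or kink is nonzero. The difference of $f$ of order $k+1$ and small step $\delta$ in that direction has squared norm at least $c\delta^{2k+1}$. By Parseval's identity, that squared norm is at most $C\sum_\lambda\min(1,\delta/\ell_\lambda)^{2k+2}\theta_\lambda^2$. The scales $\ell_\lambda\ge B\delta$ contribute at most $C\delta^{2k+1}/B$. Taking $B$ large, we get

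$$\Theta(\ell)\asymp\ell^{2k+1}\qquad(\ell\to0).\tag{14}$$

By (13), scale $\ell$ contributes at most $C\min\{\ell^{2k+1},n^{-2}\ell^{2k/3+1-2d}\}$ to $\Phi_n(f)$. The two terms cross at $\ell_0=n^{-3/(3d+2k)}$, and the sum over scales is $O(\ell_0^{2k+1})$. For $\ell_\lambda<c\ell_0$ the minimum in (3) is $\theta_\lambda^2$, so (14) gives the matching lower bound. With Theorem 1, this proves Corollary 1(i).

For $k=1$ and $d\ge3$, the same calculation gives $\Psi_n(f)\asymp n^{-3/(d+1)}$, with crossing at $n^{-1/(d+1)}$. Theorems 2 and 3, with (14), now give (iii).

For (ii) we use a standard penalized pilot; compare [19]. Take a countable family of functions $0\le g\le L$ and weights $\Delta(g)$ with $\sum e^{-\Delta(g)}\le1$. Let $\tilde f_n$ minimize

$$\|g\|^2-\frac2n\sum_{j\le n}g(X_j)+\frac{C\Delta(g)}n .$$

We have $|g-f|\le L$ and $\operatorname{Var}(g-f)(X_1)\le L\|g-f\|^2$. For $C$ large, Bernstein's inequality and a union bound therefore give

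$$MISE[\tilde f_n]\le C'\inf_g\{\|g-f\|^2+(\Delta(g)+1)/n\}.$$

Use the functions $P_1+P_2\mathbf 1_{\{P_3>0\}}$, truncated to $[0,L]$, where the $P_i$ are trigonometric polynomials with rational coefficients. Let $\Delta$ be the length of a prefix code for the degrees and coefficients.

For every $\varepsilon>0$ and large $n$, the functions $v_1,v_2,u$ can be approximated uniformly to within $1/n$ with code length $O(n^\varepsilon)$. The set $\{|u|\le1/n\}$ has volume $O(1/n)$. Thus $MISE[\tilde f_n]=O(n^{-1+\varepsilon})$, and Theorem 2 gives (ii).

In Corollary 2(i), integration by parts gives $\sum_{\ell_\lambda=\ell}a_\lambda\le C$ uniformly on $\mathcal F$. A weighted geometric mean gives

$$\min\{a^2\ell,\ n^{-2}a^{2/3}\ell^{-1}\}\le a\,n^{-3/2}\ell^{-1/2}.$$

Use this for $\ell\ge1/n$, and use $a^2\ell\le Ca\ell$ for $\ell<1/n$. Then $\Phi_n(f)\le C/n$.

In Corollary 2(ii), scale $\ell$ contributes at most $C\min\{\ell^{2s},n^{-2}\ell^{-2d}\}$, so $\Phi_n(f)\le Cn^{-2s/(s+d)}$.

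In both cases $J^C(\Phi_n(f)+n^{-2})=o(n^{-\gamma})$ uniformly on $\mathcal F$, and Theorem 2 applies. ∎
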